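# Non-Gaussian Mixed Limit Theorems on the Planar Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find mixed limits of Gibbs priors with values in $\mathbb R^m$ on the periodic planar lattice, when neither the acceptor nor the weight need be Gaussian. The acceptor may be any integrable log-concave function of the discrete gradient that is positive near zero, such as the rectangular window. If the rescaled potential of the weight is close to a polynomial that converges after renormalization, and suitable lower bounds hold, the configuration converges to a $P(\phi)_2$ field. Tuned weights with a degenerate minimum give non-Gaussian limits, among them $\Phi^4_2$. A fixed weight whose potential has a convex leading form of degree $2k$, and is bounded below by a positive multiple of that form, gives a massive Gaussian field. For $k\ge2$ its rate has a logarithmic correction.

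*Key words and phrases:* mixed limit theorems, log-concave acceptors, Wick powers, $P(\phi)_2$ fields.

## 1. Introduction

Take $\mathbf Z_n^2$ as the set of sites and $\mathbb R^m$ as the generator space. Fix a finite set $M_0\subset\mathbf Z^2\setminus\{0\}$ containing the unit vectors $e_1,e_2$. For a configuration $Y$, put $DY(x)=(Y(x+j)-Y(x))_{j\in M_0}$. An *acceptor function* $A$, a *weight function* $Q=e^{-U}$ and a *coupling parameter* $\varepsilon$ define the prior density

$$\frac1Z\prod_xA\big(DY(x)/\varepsilon\big)\prod_xQ(Y(x)).\tag{1.1}$$

A *mixed limit* is a limit as $n\to\infty$ and $\varepsilon\to0$ together. This is the regime in which simulation by stochastic relaxation becomes costly.

Chow and Grenander (1985) found a Gaussian limit for the one-site marginal on a chain with the rectangular window as acceptor. Grenander and Sethuraman (1994) obtained a Gaussian limit process on a cycle when $A$ is Gaussian, $U$ has a nondegenerate quadratic minimum and $n\varepsilon\to1$. On higher-dimensional lattices they took both $A$ and $Q$ Gaussian, and they reported that attempts to carry the window over to lattices had failed. See also Chow (1990) and Kurien and Sethuraman (1993).

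Two other lines of work bear on (1.1). For Gaussian $A$ and polynomial $U$, it is the classical lattice approximation to the $P(\phi)_2$ field; see Nelson (1966) and Guerra, Rosen and Simon (1975). Related universality theorems, for dynamical models with a linear or mean-field coupling, are due to Hairer and Xu (2018) and Mourrat and Weber (2017).

For non-Gaussian $A$ and no weight, one has Gaussian limits. Naddaf and Spencer (1997) and Giacomin, Olla and Spohn (2001) proved them for uniformly convex $-\log A$. Biskup and Spohn (2011), Adams *et al.* (2019), and Buchholz, Cotar and Schweiger (2026) treated classes of nonconvex potentials. OpenAI (2026) treated the scalar window on the triangular lattice. In the uniformly convex case, Wu (2025) proved a local limit theorem for a single height in the plane, and Deuschel and Rodriguez (2024) found the limit of the renormalized square in three dimensions.

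Here we let both functions be non-Gaussian. Throughout we assume the following.

**(A)** *$A$ is log-concave, integrable, and positive near the origin. Either $M_0=\{e_1,e_2\}$, or $A$ is positive everywhere.*

No smoothness or symmetry is required. Our main result, Theorem 3, gives conditions on the weight under which $Y/\varepsilon$ and all its renormalized powers converge to those of a $P(\phi)_2$ field. To describe its consequences, suppose that

$$U(y)=p(y)+O(|y|^{2k+1})\ \text{ as }y\to0,\qquad U(y)\ge c|y|^{2k}\ \text{ for all }y,\tag{1.2}$$

where $U$ is measurable, $c>0$, and $p$ is a homogeneous polynomial of degree $2k$.

(i) Let $n\varepsilon^k\to1$, and let $P$ be any polynomial with leading form $p$. After adding to $U$ an explicit polynomial of lower degree whose coefficients tend to zero, the mixed limit is the $P(\phi)_2$ field. It is not Gaussian if $k\ge2$.

(ii) Let $U$ be fixed, let $p$ be convex, and let $n^2\varepsilon^{2k}(\log n)^{k-1}\to1$. Then the centered configuration converges to a massive Gaussian field. For $k=1$ this is a planar version of the theorem of Grenander and Sethuraman that includes the window.

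As far as we know, (i) with $k\ge2$ is new for every non-Gaussian acceptor, even in the uniformly convex case.

Sections 2 and 3 prove a variance inequality and a Gaussian limit for the unweighted field. These are tools, which we prove because the papers above do not cover (A). Section 4 contains the main theorem, and Section 5 derives (i) and (ii).

Several ideas are borrowed. The variance representation is that of Helffer and Sjöstrand (1994), as used by Naddaf and Spencer. Moving nearly rigid clusters as a whole comes from Richthammer (2007) and Miłoś and Peled (2015). Finite modifications that reach a constraint also occur in Narayanan and Vu (2026). Lemma 5 is a static form of the Boltzmann–Gibbs principle of Brox and Rost (1984), in the spirit of Varadhan (1993). Estimating renormalized products inductively by a variance inequality follows Linares *et al.* (2024), and the bound on the density is Nelson's argument.

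## 2. A Variance Inequality for Log-Concave Fields

We leave out the weight and put $\phi=Y/\varepsilon$, $\eta_x=D\phi(x)$ and $W=-\log A$, normalized so that $W\ge0$. The *stencil* of $x$ is the set of sites that enter $\eta_x$. Write $\nabla$ for the forward lattice gradient, $\partial$ for the gradient in the configuration, and $\tau_x$ for translation. A *local function* depends on finitely many $\nabla\phi(z)$. Let $\mu_n$ be the law, on configurations modulo constants, with density proportional to $e^{-H}$, where

$$H=\sum_xW(\eta_x)+\sum_x\tau_xF_0 .$$

Here $F_0\ge0$ is a smooth convex local function with bounded derivatives. It is zero outside this section and the proof of Lemma 4. When heights are needed we take $\sum_x\phi(x)=0$. Expectations refer to $\mu_n$, and $n$ is large.

**Theorem 1.** *Let $G$ be locally Lipschitz and of polynomial growth, and suppose that $\partial G\cdot v=\sum_x\Sigma_x\cdot\nabla v(x)$ for all $v$. Then*

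$$\operatorname{Var}G\le C\sum_x\|\Sigma_x\|_4^2,$$

*with $C$ independent of $n$ and $G$.*

We use the following facts about a log-concave law $\nu$ in any dimension. Let $\operatorname{tr}\nu$ be the trace of its covariance.

- **(L1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(L2)** A polynomial $G$ of degree $N$ satisfies $\|G\|_p\le C_Np^N\|G\|_1$ (Carbery and Wright, 2001). The $L^p$ norm of a seminorm is at most $Cp$ times its upper quartile (Borell, 1974).
- **(L3)** $\operatorname{Var}_\nu g\le C\operatorname{tr}\nu\cdot\nu|\partial g|^2$ (Bobkov, 1999).
- **(L4)** In dimension $N$ the density is at most $e^{N-h}$, where $h$ is the entropy (Bobkov and Madiman, 2011).

Let $\mathcal K$ be the interior of $\{A>0\}$. The function $\rho(\eta)=|\eta|+\log^+(1/\operatorname{dist}(\eta,\mathcal K^c))$ is convex, and $\mathcal C_T=\{\rho\le T\}$ is a compact subset of $\mathcal K$.

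In proofs we replace $W$ by a smooth $W_j$, obtained by mollifying its infimal convolution with $j|\cdot|$. We have $W_j\to W$ off $\partial\mathcal K$ and $c|\eta|-C\le W_j\le W+1$. Also $W_j'$ is bounded on each $\mathcal C_T$, uniformly in $j$. For fixed $n$, expectations of functions of polynomial growth converge as $j\to\infty$. We take $j$ as large as needed, depending on $n$, and omit it. Constants do not depend on $j$, and $\mathcal K$ and $\rho$ always refer to the original $W$.

For a vector field $u=(u(x))$ depending on $\phi$, put $\partial^*u=\partial H\cdot u-\operatorname{div}u$ and

$$\mathsf e_x=|\partial u(x)|^2+Du(x)\cdot W''(\eta_x)Du(x)+u\cdot(\tau_xF_0)''u,\qquad\mathcal E(u)=\sum_xE\mathsf e_x .$$

Integration by parts gives

$$E[\partial G\cdot u]=E[G\,\partial^*u],\qquad E(\partial^*u)^2\le\mathcal E(u).\tag{2.1}$$

The Helffer–Sjöstrand representation associates with each $G\in L^2$ a field $u$ such that

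$$\operatorname{Cov}(G,G')=E[\partial G'\cdot u]\ \text{ for all Sobolev }G',\qquad\mathcal E(u)=\operatorname{Var}G.\tag{2.2}$$

For a log-concave $\nu$, let $\mathcal E_\nu$ be the energy formed with the Hessian of its negative log density. Applying (2.1) to linear $G$ and using (L3), we get

$$\nu|v|^2\le C\operatorname{tr}\nu\cdot\mathcal E_\nu(v).\tag{2.3}$$

Call $x$ *$T$-calm* if $\eta_z\in\mathcal C_T$ for every $z$ whose stencil meets that of $x$. Suppose that $h$ vanishes unless $x$ is $T$-calm. Integration by parts in the heights of the stencil gives, for smooth $\sigma$,

$$|E\,\sigma'(\eta_x)\cdot h|\le C_TE|\sigma(\eta_x)|(|h|+|\partial h|),\qquad E\,h\cdot W''(\eta_x)h\le C_TE(|h|^2+|\partial h|^2).\tag{2.4}$$

The second bound follows from the first because $h\cdot W''h\le|h|^2\operatorname{tr}W''$.

We also need some test configurations. Let $W\le C_0$ for $|\eta|\le2r_0$. If $|e|=1$ and $\eta$ is within $r_0$ of $se$, convexity gives

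$$W(\eta)+r_0|W'(\eta)|\le C_0+s\,e\cdot W'(\eta).\tag{2.5}$$

For each unit vector $e$ there is a *ramp* $\phi^e$, uniformly bounded and supported well inside a fixed square $\Delta$, with the following property. If $\phi^0$ is close enough to a constant on $\Delta$, then along $\phi^0+t\phi^e$, $|t|\le1$,

$$W(\eta_x)+|W'(\eta_x)|\le C(1+|e\cdot W'(\eta_x)|),\qquad\pm e\cdot W'(\eta_0)\ge c\ \text{ for }\pm t\ge\tfrac12.\tag{2.6}$$

Here $x$ ranges over the sites with stencil in $\Delta$. Indeed, by (2.5) the second bound holds if $D\phi^e(0)$ is a large multiple of $e$. The first is trivial if $A>0$ everywhere. If $D=\nabla$, take a linear function times a logarithmic cutoff. Then every $\nabla\phi^e(x)$ is within $r_0/2$ of the line $\mathbb Re$, and (2.5) applies.

**Lemma 1.** *For the original $W$ and every set $S$ of sites, $E\exp\{c\sum_{x\in S}\rho(\eta_x)\}\le C^{|S|}$.*

*Proof.* Since $E[\phi\cdot\partial H]=m(n^2-1)$, (2.5) gives $E[W(\eta_0)+|W'(\eta_0)|]\le C$. Put $\lambda=EW'(\eta_0)$.

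The gradients in $\Delta$ are centered and log-concave, with bounded moments. Hence with probability at least $c$ the configuration is close to a constant on $\Delta$. On this event move along the ramp, and put

$$h(t)=e^{H(\phi)-H(\phi+t\phi^e)},\qquad g(t)=\sum_x|e\cdot(W'(\eta_x)-\lambda)|,$$

with $x$ as in (2.6). By (2.6), $|h'|\le C(1+g)h$ and $\int g\,dt\ge c$. If $\int gh\,dt$ is small, Gronwall's inequality gives $h\ge c$. So in all cases $\int gh\,dt\ge c$. Changing variables and using stationarity, we obtain $E|e\cdot(W'(\eta_0)-\lambda)|\ge c$.

Thus the slope of $W$ at infinity in every direction $e$ is at least $e\cdot\lambda+c$. Let $j\to\infty$ along a subsequence on which $\lambda$ converges. A ball of radius $c$ about the limit lies in the domain of the convex conjugate of $W$. Since $|\lambda|\le C$, it follows that

$$\tilde A(\eta):=e^{-W(\eta)+\lambda\cdot\eta}\le Ce^{-2c'|\eta|}$$

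with uniform constants.

Let $Z(a)$ be the partition function with $W(\eta_x+a_x)$ in place of $W(\eta_x)$. By (L1), $\log Z(a)\le\log Z(0)-\lambda\cdot\sum_xa_x$. This passes to the limit in $j$ and gives

$$E\prod_{x\in S}\frac{\tilde A(\eta_x+a_x)}{\tilde A(\eta_x)}\le1.$$

Integrating against $\prod_{x\in S} e^{-c'|a_x|}da_x$ yields $E\exp\{c'\sum_S|\eta_x|\}\le C^{|S|}$.

By Hölder's inequality we may now assume that the stencils in $S$ are disjoint. Each coordinate of $(\eta_x)_{x\in S}$ can then be moved by a single height. So the joint density $f$ satisfies $\int|\partial_if|\le C$. By Jensen's inequality, the entropy of each coordinate given the others is at least $-C$. Hence $f\le C^{|S|}$ by (L4). Finally, $\operatorname{dist}(\eta,\mathcal K^c)^{-1/2}e^{-c'|\eta|}$ is integrable over $\mathcal K$, and the Cauchy–Schwarz inequality completes the proof. ∎

For each $n$ we use finitely many probability bounds that follow from Lemma 1. They hold for the smoothed law too, up to a factor 2.

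Let $k$ be a large integer and $\ell=\lceil e^{k^2}\rceil$. A *block* is a square of side $\ell$. It is *good* if $\rho(\eta)$ has average at most $C_1$ on every $k\times k$ square within distance $4\ell$ of it. Otherwise it is *bad*. By Lemma 1, a bad block costs a factor $C\ell^2(Ce^{-cC_1})^{k^2}$, and these factors multiply over well separated blocks. Fix $C_1$ large. For any $\epsilon_0>0$ and all large $k$,

$$\mu_n(s\text{ given disjoint blocks are all bad})\le2\epsilon_0^s.\tag{2.7}$$

**Lemma 2.** *Let $k$ be large, and let $x$ be within distance $\ell$ of a given block. Condition on the heights outside $x+[-\ell,\ell]^2$. Under the conditional law $\nu$, every $g$ satisfies*

$$\nu[1_{\rm good}|g|^2]\le C_k\,\nu[|\partial g|^2+g\cdot W''(\eta_x)g].$$

*Proof.* Take $x=0$, and let $\phi$ be a good configuration with the given outside values. We first flatten it near the origin. Let $\psi$ be the average of its translates over a $k\times k$ square. In the region concerned, $\rho(D\psi)\le C_1$, $\rho(\eta)\le C_1k^2$ and $|\psi-\phi|\le Ck^3$.

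Let $\theta=\vartheta(\cdot/\ell)^{4C_1}$, where $\vartheta$ is a Lipschitz cutoff equal to 1 on $[-\frac14,\frac14]^2$ and to 0 off $[-\frac12,\frac12]^2$. Then $D(\phi+\theta(\psi-\phi))$ differs from $(1-\theta)\eta+\theta D\psi$ by at most

$$Ck^3\ell^{-1}(\vartheta+\ell^{-1})^{4C_1-1}\le Ck^3(\ell^{-1/2}\theta+\ell^{-2C_1}).$$

By concavity, the latter point has distance at least $\max(e^{-C_1}\theta,\ell^{-C_1})$ from $\mathcal K^c$. For large $k$ the error is less than half this distance.

Next subtract $\theta_1(\psi-\psi(0))$, where $\theta_1$ falls logarithmically from 1 at radius $\ell^{1/4}$ to 0 at radius $\ell^{1/2}$. This turns $D\psi$ into $(1-\theta_1)D\psi+O(1/\log\ell)$. The result $\tilde\phi$ has the given outside values and is constant within radius $\ell^{1/4}$. Its differences near the square lie in a set $\mathcal C_T$ depending only on $k$. Hence $\operatorname{tr}\nu\le C$, and the density of $\nu$ is bounded below wherever the interactions involving the square are bounded.

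By (L3) it suffices to bound $\bar g=\nu g$. Write $\bar g=|\bar g|e$. Start from $\tilde\phi+\phi^0$, with $\phi^0$ uniform in a small cube. By (2.6), in one of the two directions of the ramp $\phi^e$ there is a first time $t^*$ at which some $e\cdot W'(\eta_z)$ has changed by $c$. Until then, $W$ and $W'$ stay bounded at all sites involved. One site $z$ occurs for a fixed fraction of the $\phi^0$. By translating the ramp we may assume that $z=0$.

On these segments put $\xi=D\phi^e(0)$. We have $\int\xi\cdot W''\xi\,dt\le C$ and $\frac d{dt}(g\cdot W')=g\cdot W''\xi+\dot g\cdot W'$. Therefore

$$c|\bar g|\le C\Big(\int g\cdot W''g\,dt\Big)^{1/2}+C\int|\dot g|\,dt+C|g(0)-\bar g|.$$

Square this and integrate over $\phi^0$. The lower bound on the density and (L3) give the claim. ∎

**Lemma 3.** *There are stationary weights $w_x\in(0,1]$ such that, for all $u$,*

$$\sum_xE[w_x|\nabla u(x)|^2]\le C\mathcal E(u).\tag{2.8}$$

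*Moreover, for a constant $\Lambda>1$,*

$$w_0^{-12}\le C+C\sum_{s\le\log n}\Lambda^{12s}\nu_s(B_s),\qquad\mu_n(B_s)\le C\Lambda^{-13s}.\tag{2.9}$$

*Here the $B_s$ are local events not depending on $n$, and $\nu_s$ is the conditional law given the heights outside a square $\Delta_s$ of side $Cs$.*

*Proof.* Tile the plane by blocks, with the origin in the middle of one of them. Blocks are adjacent if they share a side or a corner. Let $\mathcal G$ consist of the central block and the bad blocks joined to it through bad blocks. Put $\Delta_s=[-20s\ell,20s\ell]^2$ and

$$B_s=\{|\mathcal G|>s\}\cup\Big\{\sum_{x\in2\Delta_s}|\nabla\phi(x)|>e^s\Big\}.$$

The number of possible $\mathcal G$ of size $s$ is exponential in $s$, with an absolute base. So (2.7) and (L2) give the second part of (2.9) for any prescribed $\Lambda$, once $k$ is large.

Work under $\nu=\nu_s$, on the event $G_s=\{\nu_s(B_s)\le1/4\}$. Let $\lesssim$ denote inequality up to a factor $C_k\Lambda_0^s$, with $\Lambda_0$ absolute. Put $\mathsf e=\sum_{x\in2\Delta_s}\nu\mathsf e_x$. By (L2), $\operatorname{tr}\nu\lesssim1$. By (L3), if $0\le\beta\le1$ and $\nu\beta\gtrsim1$, then

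$$\nu|g|^2\lesssim\nu[\beta|g|^2]+\nu|\partial g|^2.\tag{2.10}$$

Choose $\mathcal G_0$ with $|\mathcal G_0|\le s$ and $\nu(\mathcal G=\mathcal G_0)\gtrsim1$. Let $I$ be the set of sites outside the unbounded component of its complement. The blocks of that component which are adjacent to $\mathcal G_0$ form a connected belt (Timár, 2013). They are all good when $\mathcal G=\mathcal G_0$. Lemma 2 and (2.10) give $\nu|Du(x)|^2\lesssim\mathsf e$ within distance $\ell$ of the belt. Fixing $x_0$ in the belt and summing along paths, we get

$$\nu|u(x)-u(x_0)|^2\lesssim\mathsf e\quad\text{within distance $\ell$ of the belt.}\tag{2.11}$$

Put $b(\eta)=(1-\operatorname{dist}(\eta,\mathcal C_{C_1k^2})^2/\kappa)_+^4$, with $\kappa$ so small that the support lies in $\mathcal K$. This function is log-concave, and $\partial\sqrt b$ and $b\,(\log b)''$ are bounded. Let $\beta$ be the product of $b(\eta_x)$ over the sites within $\ell/2$ of the belt. Then $\nu\beta\gtrsim1$, so the law $\nu_\beta\propto\beta\nu$ is log-concave with $\operatorname{tr}\nu_\beta\lesssim1$.

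Apply (2.3) to $\nu_\beta$ and $v=(u-u(x_0))1_I$. The integrations by parts are valid because $\beta$ vanishes to fourth order. The terms of $\mathcal E_{\nu_\beta}(v)$ are all $\lesssim\mathsf e$:

- The derivatives $\partial v$, and the interactions inside $I$, are bounded by the corresponding terms for $u$.
- The Hessian of $-\log\beta$ is handled by (2.11). So are the translates of $F_0$ that straddle the boundary of $I$, since we may take $\ell$ much larger than the range of $F_0$.
- The straddling terms $W''(\eta_x)$ are handled by (2.4) with $h=\sqrt\beta\,Dv(x)$, followed by (2.11).

Thus $\nu[\beta|\nabla u(0)|^2]\lesssim\mathsf e$. By (2.10),

$$E[1_{G_s}|\nabla u(0)|^2]\le C\Lambda_0^s\sum_{x\in2\Delta_s}E\mathsf e_x .$$

On the whole torus, (2.3) gives $\sum_xE|\nabla u(x)|^2\le Cn^4\mathcal E(u)$. Let $s_0$ be the first $s$ for which $G_s$ occurs, or $\lceil\log n\rceil$ if that is smaller. Put $w_0=\Lambda^{-s_0}$, with $\Lambda$ a large absolute constant. The last two bounds give (2.8). Since $1_{G_s^c}\le4\nu_s(B_s)$, we also have (2.9). ∎

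*Proof of Theorem 1.* With $u$ as in (2.2), we have $\operatorname{Var}G=\sum_xE[\Sigma_x\cdot\nabla u(x)]$. Apply the Cauchy–Schwarz inequality with weights $w_x$, and use Lemma 3. ∎

For a local function $F$ put $F[f]=\sum_xf(x)\tau_xF$. Let $\|f\|$ be the $\ell^2$ norm. Frequencies $k$ and $l$ run over $(-n/2,n/2]^2$.

**Corollary 1.** (a) *If $G$ is a polynomial of degree at most $N$, then*

$$\operatorname{Var}G\le C_N\sum_{l\ne0}|l|^{-2}E\Big|\sum_x\frac{\partial G}{\partial\phi(x)}e^{2\pi il\cdot x/n}\Big|^2.$$

(b) *If $F$ is Lipschitz and has range $r$, then $\operatorname{Var}F[f]\le Cr^C\|f\|^2\|\partial F\|_4^2$.*

(c) *Let $F=\sigma(\eta_0)\chi$, where $\sigma$ is a bounded Borel function. Let $\chi$ be bounded and Lipschitz, of range $r$, and zero unless the origin is $T$-calm. Then*

$$\operatorname{Var}F[f]\le C_Tr^C\|f\|^2\,\big\|\sigma(\eta_0)(|\chi|+|\partial\chi|)\big\|_4^2.$$

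*Proof.* For (a), take $\Sigma=\nabla(\nabla^*\nabla)^{-1}\partial G$ and use (L2). Part (b) is immediate. For (c), first let $\sigma$ be smooth and repeat the proof of Theorem 1. Treat the term containing $\sigma'$ by (2.4), with $h=\tau_x\chi\,Du(x)$. Then approximate $\sigma$. ∎

In particular, the coefficients $\hat\phi(k)=n^{-2}\sum_x\phi(x)e^{-2\pi ik\cdot x/n}$ satisfy $E|\hat\phi(k)|^2\le C|k|^{-2}$, and $E|\phi(0)|^2\le C\log n$.

## 3. Convergence of the Unweighted Field

Call a sequence of lattice functions $h=h_n$ *slow* if $\|h\|$ is bounded and $\|\nabla h\|\to0$. We identify lattice functions with their trigonometric interpolants on the unit torus, taking real parts where necessary.

**Theorem 2.** *There is a real symmetric $m\times m$ matrix $a(\theta)\ge c|\theta|^2I$, whose entries are quadratic forms in $\theta\in\mathbb R^2$, with the following property. Let $a$ also denote the lattice Fourier multiplier with this symbol on $(-\pi,\pi]^2$. If $h$ is slow and $\langle\nabla^*h,a^{-1}\nabla^*h\rangle\to\sigma^2$, then $\langle h,\nabla\phi\rangle\to N(0,\sigma^2)$ in distribution.*

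*In particular, the $\hat\phi(k)$ converge jointly to the Fourier coefficients of the centered Gaussian field $X'$ with spatial mean zero and spectral density $a(2\pi k)^{-1}$. Jointly with them, $\phi(0)/\sqrt{\log n}$ converges to an independent $N(0,\Gamma)$ vector, where*

$$\Gamma=\frac1{4\pi^2}\int_0^{2\pi}a(\cos t,\sin t)^{-1}dt.$$

*All moments converge.*

**Lemma 4.** *The law of $\nabla\phi$ on each fixed square converges in total variation to the marginal of an ergodic Gibbs measure $\mu$.*

*Proof.* Take $F_0=tF$ with $0\le t\le1$. Let $\Psi_n(t)=n^{-2}\log Z_n$, where we integrate with $\phi(0)=0$. We show that $\Psi_n(t)$ converges.

Condition $\mu_n$ on $\max|\phi|\le n^{1/4}$. This event has probability at least $1/2$ by Corollary 1 and (L2). The entropy minus the mean energy of the conditioned law is at least $\log Z_n-\log2$.

Let $\theta$ be a cutoff on an $n\times n$ square, vanishing within $\sqrt n$ of its boundary and equal to 1 beyond $2\sqrt n$. Tile a much larger torus, of side $N$, with independent copies of $(1-\kappa)\theta\phi$, and fill the leftover strip with zeros. Add to each unpinned height $\kappa$ times a small independent uniform vector.

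For large $n$, the new differences have the form $(1-\kappa)\theta\eta+\kappa\eta'$ with $|\eta'|\le r_0$. By convexity of $W$ and the Lipschitz property of $F$, the mean energy per site increases by at most $C\kappa+o(1)$. The entropy per site decreases by at most $C\kappa+C_\kappa n^{-1/2}\log n$. To see this, use $\phi$ where $\theta=1$ and the added noise elsewhere. The Gibbs variational principle gives $\liminf\Psi_N\ge\limsup\Psi_n-C\kappa$, so the limit exists.

By Corollary 1(b), $0\le\Psi_n''\le C$. Hence $\Psi_n'(0)=-EF$ converges. Such convex functions $F$ determine laws. The marginal densities are tight and bounded in variation, as in Lemma 1, so they converge in $L^1$. The Gibbs property passes to the limit. So does Corollary 1(b), which implies ergodicity. ∎

We next adapt deterministic displacements to the constraints. Let $\pi$ be a smooth function with values in $[0,1]$, equal to 0 on $\mathcal C_T$ and to 1 off $\mathcal C_{T+1}$. Given $\phi$, mark the sites independently with probabilities $\pi(\eta_x)$. Call the marking $\omega$.

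Surround each marked site by a square of fixed size containing all stencils that meet its own. The connected unions of these squares are the *clusters*. If $x$ is not $(T+1)$-calm, its stencil lies in one cluster. We have $\omega\subset\omega^+=\{x:\rho(\eta_x)\ge T\}$. By Lemma 1 we can fix $T$ so that the sizes of the clusters of $\omega^+$ have exponential tails.

Let $\Pi_L^\omega\psi$ be $\psi$ with its values replaced by their average on each cluster of diameter at most $L$. Put $\Pi_L=E_\omega\Pi^\omega_L$, and write $\Pi$ when there is no restriction on the diameter. Summing differences along fixed shortest paths gives

$$\Pi_L\psi(x)=\psi(x)-\sum_zK_L(x,z)\nabla\psi(z).\tag{3.1}$$

The kernel is stationary. The increment $K_L-K_{L-1}$ is a smooth local function of range $CL$, and its derivatives up to order two are at most $CL^C$. It vanishes for $|x-z|>CL$. It also vanishes, with its derivatives, outside an event of probability $Ce^{-cL}$. These properties hold because the dependence on the numbers $\pi(\eta_x)$ is multilinear.

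For a Lipschitz local $F$, define $\mathfrak m(F)$ by $\mathfrak m(F)\cdot b=E_\mu[\partial F\cdot\Pi\psi_b]$, where $\psi_b$ is linear with gradient $b$. Since $\psi_b-\Pi\psi_b$ is stationary, $\mathfrak m(b\cdot\nabla\phi(0))=b$.

For a square $B$, let $H_B$ be the sum of the $W(\eta_x)$ whose stencils meet $B$. Let $\mathcal N$ be the span of the bounded Lipschitz functions

$$g=e^{H_B}\,\partial\chi/\partial\phi^i(z),\qquad z\in B.\tag{3.2}$$

Here $B$ is arbitrary, and $\chi$ is a smooth local function with compact support on which these $\eta_x$ lie in $\mathcal K$. The function (3.2) has conditional mean zero given the heights outside $B$. So $(F,g)=\sum_xE_\mu[g\,\tau_xF]$ is a finite sum. It is a limit of covariances per site, and so Corollary 1(b) shows that

$$|F|_*=\sup\{(F,g):g\in\mathcal N,\ (g,g)\le1\}$$

is finite. It vanishes for linear $F$. By the Riesz theorem, $\inf_{g\in\mathcal N}|F-g|_*=0$.

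Let $B$ have side $L$, larger than the range of $F$. Let $F_B$ be the sum of the translates of $F$ that involve $B$. Then

$$E_\mu\operatorname{Var}(F_B\mid\text{heights outside }B)\le CL^2|F|_*^2.\tag{3.3}$$

Indeed, take combinations $g$ of the functions (3.2) for this $B$, depending on a concentric square of side $CL$. They satisfy $(F,g)=E_\mu F_Bg$ and $(g,g)\le CL^2E_\mu g^2$. They are dense among the functions on that square with conditional mean zero. This is because a function orthogonal to them all has zero distributional derivatives along each fiber, and the fibers are convex.

**Lemma 5.** *If $\mathfrak m(F)=0$, $f$ is slow and $\|f\|\le1$, then $\limsup\operatorname{Var}F[f]\le C|F|_*^2$, with $C$ independent of $F$.*

*Proof.* Put $V=\operatorname{Var}F[f]$, which is bounded, and take $u$ as in (2.2). Thus $V=E[\partial F[f]\cdot u]=\mathcal E(u)$. We let $n\to\infty$, then $L\to\infty$, then $M\to\infty$, and $o(1)$ refers to this order of limits.

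Let $\theta_z$ be the translates of a smooth bump of height 1 supported in $[-L,L]^2$. Their sum is a constant $c_L\asymp L^2$. Let $B_z=z+[-3L,3L]^2$, let $u_z$ be the average of $u$ on $B_z$, and put $\tilde u_z=u-u_z$. Then

$$u=\Pi_L\bar u+c_L^{-1}\sum_z(\Pi_L\theta_z)\tilde u_z,\qquad\bar u=c_L^{-1}\sum_z\theta_zu_z.\tag{3.4}$$

*The first term.* We have $\bar u=\kappa_L*u$ for a probability kernel with $\sum|\nabla\kappa_L|\le C/L$. By (3.1), the first term contributes $\sum_xE[\Sigma_x\cdot\nabla u(x)]$ to $V$. Since $f$ is slow, $\Sigma_x$ may be replaced by $f(x)$ times a $\kappa_L$-average of a stationary local field. As $L\to\infty$ this field converges in $L^4(\mu)$ to one with mean $\mathfrak m(F)=0$. By the ergodic theorem, $\sum_x\|\Sigma_x\|_4^2=o(1)$. By Lemma 3 the contribution is $o(1)$.

*Truncation.* Let $|\cdot|_p$ be the normalized $\ell^p$ norm on $B_z$. Let $f_z$ be the maximum of $|f|$ within $4L$ of $z$, so that $\sum f_z^2\le1+o(1)$. Let $1_z$ indicate that no cluster of diameter more than $L$ meets $B_z$. Put

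$$\zeta_z=\min(1,MLf_z/|\tilde u_z|_2),\qquad\Theta_z=E_\omega[1_z\Pi_L^\omega\theta_z],\qquad v_z=\Theta_z\zeta_z\tilde u_z .$$

The function $\Theta_z$ is supported well inside $B_z$. It is constant on the stencil of each site that is not $(T+1)$-calm. Near $x$, the quantities $|D\Theta_z|$, $|\partial\Theta_z|$ and $|D\Pi_L^\omega\theta_z|$ are at most $\lambda_x/L$. Here $\lambda_x\ge1$ is a fixed polynomial in the sizes of the clusters of $\omega^+$ near $x$. We add $L^C$ to it if a cluster of $\omega^+$ of diameter more than $L$ meets $B_z$. Put

$$Z_z=\big|w^{-12}+\lambda^{12}\big|_1,\qquad\mathsf g_z=\big|w|\nabla u|^2\big|_1 .$$

Then $EZ_z\le C$ and $\sum_zE\mathsf g_z\le CV$. The Sobolev and Hölder inequalities give

$$L^{-1}|\tilde u_z|_4\le C|\nabla u|_{4/3}\le CZ_z^{1/24}\mathsf g_z^{1/2}.\tag{3.5}$$

There is a constant $Z_0$, independent of $F$ and $M$, such that

$$E[Z_z1_{Z_z>Z_0}]=o(1).\tag{3.6}$$

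For $\lambda$ this follows from Lemma 4, the ergodic theorem and the exponential tails. For $w$, use (2.9). Distant translates of $\nu_s(B_s)-1_{B_s}$ are uncorrelated by the Markov property, so the ergodic theorem applies to each term. The tail of the series is uniformly small in $L^1$.

*The truncation error.* By Markov's inequality and (3.5), $\sum_zf_z^2\mu_n(\zeta_z<1)\le C_F/M$. Also $1_z=0$ has probability at most $CL^2e^{-cL}$. So replacing $(\Pi_L\theta_z)\tilde u_z$ by $v_z$ in (3.4) changes $E[\partial F[f]\cdot u]$ by at most

$$C_F\sum_zf_zEE_\omega\big[(1-\zeta_z1_z)Z_z^{1/8}\mathsf g_z^{1/2}\big]\le C_F\big(M^{-1}+L^2e^{-cL}\big)^{1/4}=o(1).$$

*The energy of $v_z$.* The map $u\mapsto\zeta_z\tilde u_z$ is a contraction of $\ell^2(B_z)$. Moreover $Dv_z(x)=\Theta_z(x)\zeta_zDu(x)+\xi_x$, where $\xi_x$ contains the differences of $\Theta_z$ and vanishes unless $x$ is $(T+1)$-calm. By (2.4),

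$$\mathcal E(v_z)\le C\sum_{x\in B_z}E\mathsf e_x+CE|\lambda\zeta_z\tilde u_z|_2^2 .$$

Use (3.5), the bound $|\zeta_z\tilde u_z|_2\le MLf_z$, and the inequality $|\cdot|_3\le|\cdot|_2^{1/3}|\cdot|_4^{2/3}$. They give

$$|\lambda\zeta_z\tilde u_z|_2^2\le CL^2Z_z^{1/4}\min\big(\mathsf g_z,(Mf_z)^{2/3}\mathsf g_z^{2/3}\big).$$

Take the first bound on $\{Z_z\le Z_0\}$. On the complement take the second, with Hölder's inequality and (3.6). We obtain $\sum_z\mathcal E(v_z)\le CL^2(V+o(1))$.

Finally, $E[\partial F[f]\cdot v_z]=E[F[f]\,\partial^*v_z]$, and $\partial^*v_z$ has conditional mean zero given the heights outside $B_z$. Since $f$ is slow, (2.1), (3.3) and Lemma 4 give

$$V\le C|F|_*(V+o(1))^{1/2}+o(1).$$

This proves the lemma. ∎

*Proof of Theorem 2.* We return to the original $W$. Let $\nabla\psi$ be slow with $\|\nabla\psi\|\le1$. Let $G=G_0(\langle h,\nabla\phi\rangle)$, where $G_0$ is smooth with bounded derivative. The vector $D\Pi\psi(x)$ vanishes unless $x$ is $(T+1)$-calm. So $W'$ enters $\partial^*\Pi\psi$ only where it is bounded, and the identity

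$$E[\partial G\cdot\Pi\psi]=\operatorname{Cov}(G,\partial^*\Pi\psi)$$

survives the removal of the smoothing. By (3.1), the left side is $\langle h,\nabla\psi\rangle EG_0'+O(\|\nabla h\|)$.

Let $\beta_x$ be a smooth cutoff, equal to 1 if $x$ is $(T+1)$-calm and to 0 unless it is $(T+2)$-calm. Then

$$\partial^*\Pi\psi=\sum_x\beta_xW'(\eta_x)\cdot D\Pi\psi(x)-\operatorname{div}\Pi\psi=\sum_z\nabla\psi(z)\cdot\tau_zJ .$$

Define $J_L$ by the same formula with $\Pi_L$ in place of $\Pi$. The difference $J_L-J_{L-1}$ is a sum of $CL^C$ terms of the kinds in Corollary 1(b) and (c), with norms at most $CL^Ce^{-cL}$. So we may replace $J$ by $J_L$, and then $W'$ by a smooth approximation in $L^4$, with an arbitrarily small error in variance. The result is a Lipschitz local function independent of $n$.

Write each of its components as $g+b\cdot\nabla\phi(0)+F$, with $g\in\mathcal N$, $|F|_*$ small and $\mathfrak m(F)=0$. The part $F$ is small by Lemma 5. For $g$ as in (3.2), integration by parts bounds $|\operatorname{Cov}(G,g[f])|$ by $C_g\|f\|\,\|\nabla h\|$, which tends to zero. The linear part gives $\langle a_\kappa\psi,\phi\rangle$, where $a_\kappa$ is a real matrix of quadratic forms. The lattice symbol differs from $a_\kappa(\theta)$ by $O(|\theta|^3)$, which is negligible by Theorem 1.

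Thus for every $\kappa>0$ there is an $a_\kappa$, independent of $h$, $\psi$ and $G_0$, such that

$$\limsup\big|\langle h,\nabla\psi\rangle EG_0'-\operatorname{Cov}(G,\langle a_\kappa\psi,\phi\rangle)\big|\le\kappa\limsup\|G\|_2.\tag{3.7}$$

Take $G_0$ linear, and take plane waves of a fixed frequency $k\ne0$ for $h$ and $\psi$. Every limit point $C(k)$ of $E\hat\phi(k)\hat\phi(k)^*$ then satisfies $|I-C(k)a_\kappa(2\pi k)|\le C_k\kappa$. Hence $C(k)$ is invertible, and $a_\kappa(2\pi k)\to C(k)^{-1}$ as $\kappa\to0$. The $a_\kappa$ therefore converge to a real matrix $a$ of quadratic forms. It is symmetric, and $a(\theta)\ge c|\theta|^2I$, because $0\le C(k)\le C|k|^{-2}I$.

So (3.7) holds with $a$ and with right side zero. Choose $\psi=a^{-1}\nabla^*h$, whose gradient is slow. Every limit $\xi$ of $\langle h,\nabla\phi\rangle$ satisfies $\sigma^2EG_0'(\xi)=E[\xi G_0(\xi)]$, and so is $N(0,\sigma^2)$.

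The remaining assertions follow by the Cramér–Wold device and (L2). The value $\phi(0)/\sqrt{\log n}$ corresponds to the gradient of the Green function divided by $\sqrt{\log n}$. This is slow, since its own gradient has norm $O((\log n)^{-1/2})$. ∎

## 4. Convergence to Non-Gaussian Random Fields

We now restore the weight $Q_n=e^{-U_n}$, which may depend on $n$. Put $u_n(y)=n^2U_n(\varepsilon y)$. In this section $\phi$ has law $\mu_n$ and spatial mean zero. Under (1.1), $Y/\varepsilon=y+\phi$, where the pair $(y,\phi)$ has law proportional to

$$\exp\Big\{-n^{-2}\sum_xu_n(y+\phi(x))\Big\}\,dy\,\mu_n(d\phi).\tag{4.1}$$

For a polynomial $P$ on $\mathbb R^m$, let $[P]$ be the unique polynomial such that

$$E\,[P](y+\phi(0))=P(y)\quad\text{for all }y.$$

The $[y^\alpha]$ are the Appell polynomials of $\phi(0)$. Let $\phi^K$ be the part of $\phi$ with frequencies $|k|\le K$, and define $[P]_K$ in the same way from $\phi^K(0)$. These operations commute with differentiation. By (L2), for $K\ge2$,

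$$[P]_K=P+\sum_{|\alpha|\ge2}c_\alpha\partial^\alpha P,\qquad|c_\alpha|\le C_\alpha(\log K)^{|\alpha|/2}.\tag{4.2}$$

Applied to the Gaussian field $X'$ of Theorem 2, the same construction gives the Wick polynomials ${:}P(y+X'){:}$ as $K\to\infty$. The *$P(\phi)_2$ field* is $X=y+X'$ under the probability measure

$$\mathscr P_P=Z^{-1}\exp\Big\{-\int{:}P(y+X'(t)){:}\,dt\Big\}\,dy\,\operatorname{Law}(dX').$$

We assume that there are polynomials $P_n\to P$ of degree at most $N$, and constants $c,C,\delta>0$, such that for all $y$ and all large $n$,

$$P_n(y)+C\ge c(1+|y|)\Big(1+\sum_{|\alpha|\ge2}|\partial^\alpha P_n(y)|\Big),\tag{4.3}$$

$$\sup_{|y|\le n^\delta}|u_n(y)-[P_n](y)|\to0,\qquad u_n(y)\ge c|y|-n^{\delta/2}.\tag{4.4}$$

Condition (4.3) is automatic if the part of $P$ of degree $N\ge2$ is positive away from the origin.

**Theorem 3.** *Let $Y$ have the density (1.1), and assume (A), (4.3) and (4.4). Then $\mathscr P_P$ is well defined, and for every $s>0$,*

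$$Y/\varepsilon\xrightarrow{d}X\sim\mathscr P_P\quad\text{in the Sobolev space }H^{-s}.$$

*Jointly with this, any finite collection of the renormalized powers $[y^\alpha](Y/\varepsilon)$ converges in $H^{-s}$ to the Wick powers ${:}X^\alpha{:}$. Also $Y(0)/(\varepsilon\sqrt{\log n})\xrightarrow dN(0,\Gamma)$.*

*Proof.* We first prove convergence of the powers under $\mu_n$. Let $S_\alpha(k)$ and $S^K_\alpha(k)$ be the Fourier coefficients of $[y^\alpha](\phi)$ and $[y^\alpha]_K(\phi^K)$. For $\alpha\ne0$ both have mean zero. If $\alpha-i$ denotes $\alpha$ with its $i$th entry lowered by one, then

$$\sum_x\frac{\partial S_\alpha(k)}{\partial\phi^i(x)}e^{2\pi il\cdot x/n}=\alpha_iS_{\alpha-i}(k-l),\qquad l\neq0 .$$

The same formula holds for $S^K_\alpha$, with an extra factor $1_{|l|\le K}$. Put $\gamma(l)=|l|^{-2}1_{l\ne0}$ and $\gamma_K=\gamma1_{|l|>K}$. Define

$$s_j(k)=\max_{|\alpha|=j}E|S_\alpha(k)|^2,\qquad d_j(k)=\max_{|\alpha|=j}E|S_\alpha(k)-S_\alpha^K(k)|^2 .$$

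Then $s_0=1_{\{0\}}$ and $d_0=0$. Corollary 1(a) gives, with convolution modulo $n$,

$$s_j\le C\gamma*s_{j-1},\qquad d_j\le C(\gamma*d_{j-1}+\gamma_K*s_{j-1}).$$

The function $\gamma$ is bounded in $\ell^p$ for every $p>1$, uniformly in $n$. By Young's inequality, so are its convolution powers. Since $\|\gamma_K\|\le C/K$, induction yields

$$s_j\le C_j\gamma^{*j},\qquad d_j\le C_j\gamma_K*\gamma^{*(j-1)}\le C_j/K.\tag{4.5}$$

The first bound and Hölder's inequality give tightness in every $H^{-s}$, $s>0$.

For fixed $K$, Theorem 2 shows that $\phi^K$ converges with all moments. So the coefficients of $[y^\alpha]_K$ converge, and $S_\alpha^K(k)$ converges to its Gaussian counterpart. By the second bound in (4.5), the fields $[y^\alpha](\phi)$ converge jointly to ${:}X'^\alpha{:}$. The convergence is also joint with that of $\phi(0)/\sqrt{\log n}$, whose limit is independent of $X'$. In particular, for each $y$,

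$$V_n(y):=n^{-2}\sum_x[P_n](y+\phi(x))=\sum_\alpha\frac{\partial^\alpha P_n(y)}{\alpha!}S_\alpha(0)\ \xrightarrow d\ \int{:}P(y+X'){:}\,dt.\tag{4.6}$$

We next show that $e^{-V_n(y)}$ is uniformly integrable. Let $R(y)$ be the last factor in (4.3), so that $1\le R(y)\le C(1+|y|)^N$. By (4.2) and (4.3),

$$[P_n]_K(y)\ge\big(c(1+|y|)-C(\log K)^{N/2}\big)R(y)-C\ge c|y|-C(\log K)^B\tag{4.7}$$

for some $B=B(N)$. For the last step, consider separately the two signs of the bracket.

Define $V_n^K(y)$ as in (4.6), using $[P_n]_K$ and $\phi^K$. Since $\phi^K$ has spatial mean zero, (4.7) gives $V_n^K(y)\ge c|y|-C(\log K)^B$. By (4.5),

$$\|V_n(y)-V_n^K(y)\|_2\le C(1+|y|)^NK^{-1/2}.$$

This difference is a polynomial in $\phi$ of degree at most $N$, so (L2) bounds its tail. For large $t$, choose $K$ with $C(\log K)^B=c|y|/2+t$. Then $K$ dominates every power of $1+|y|$, and

$$\mu_n\big(V_n(y)<c|y|/2-t-1\big)\le\mu_n\big(|V_n(y)-V_n^K(y)|>1\big)\le C\exp\{-\exp(c't^{1/B})\}.$$

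Consequently

$$Ee^{-2V_n(y)}\le Ce^{-c|y|},\tag{4.8}$$

uniformly in $n$ and $y$.

By (4.6), (4.8) and dominated convergence in $y$, the total mass of $e^{-V_n(y)}dy\,\mu_n(d\phi)$ converges to the normalizing constant of $\mathscr P_P$. That constant is therefore finite, and it is clearly positive. The same argument applies after inserting a bounded continuous function of $y$, of the powers, and of $\phi(0)/\sqrt{\log n}$. This proves the theorem when $u_n=[P_n]$.

It remains to compare this case with (4.1). On the set $\{|y|+\max|\phi|\le n^\delta\}$, the ratio of the two unnormalized densities tends to 1 uniformly. Everywhere, both densities are at most $\exp(n^{\delta/2}-c|y|)$, by (4.4) and by (4.7) with $K=n$. By (L2),

$$\mu_n(\max|\phi|>n^\delta/2)\le Cn^2\exp(-cn^\delta/\sqrt{\log n}).$$

So the complement of the set has vanishing mass under both measures. The two normalized laws are thus asymptotically equal in total variation. ∎

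## 5. Weights with a Minimum of Finite Order

Assume (A) and (1.2). The lower bound in (1.2) makes $p$ positive away from the origin.

**Corollary 2.** *Let $P$ be a polynomial with leading form $p$, and put*

$$U_n(y)=U(y)+\varepsilon^{2k}([P]-p)(y/\varepsilon).$$

*If $n\varepsilon^k\to1$, the conclusions of Theorem 3 hold with limit $\mathscr P_P$. For $k\ge2$ this limit is not Gaussian.*

*Proof.* Take $P_n=n^2\varepsilon^{2k}P$. Then $u_n-[P_n]=O(\varepsilon|y|^{2k+1})$ for $|y|\le n^\delta$, which tends to zero if $\delta$ is small. The polynomial $[P]-p$ has degree less than $2k$, and its coefficients are bounded by a power of $\log n$. This and (1.2) give the lower bound in (4.4).

Under $\mathscr P_P$, the conditional density of the spatial mean given $X'$ is the exponential of a polynomial of degree $2k$. This is not Gaussian when $k\ge2$. ∎

**Corollary 3.** *Let the weight $e^{-U}$ be fixed, let $p$ be convex, and let $n^2\varepsilon^{2k}(\log n)^{k-1}\to1$. There are vectors $b_n=o(\sqrt{\log n})$ such that $Y/\varepsilon-b_n$ converges in distribution, in every $H^{-s}$ with $s>0$, to the centered Gaussian field with spectral density*

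$$(q+a(2\pi l))^{-1},\quad l\in\mathbf Z^2,\qquad\text{where }q=Ep''(\xi),\quad\xi\sim N(0,\Gamma).$$

*Also $Y(0)/(\varepsilon\sqrt{\log n})\xrightarrow d\xi$. If $A$ is even, we may take $b_n=0$.*

*Proof.* Put $\sigma=\sqrt{\log n}$ and $g_n(y)=Ep(y+\phi(0)/\sigma)$. By Theorem 2, $g_n$ converges coefficientwise to $g(y)=Ep(y+\xi)$.

For $v\ne0$, the polynomial $v\cdot p''v$ is nonnegative and not identically zero. Hence $g''$ is positive definite everywhere. Since $g$ is even, the minimizers $\beta_n$ of $g_n$ tend to zero, and they are zero if $A$ is even. For large $n$,

$$g_n(\beta_n+y)-g_n(\beta_n)\ge c|y|^2(1+|y|)^{2k-2}.$$

Translate the configuration by $b_n=\sigma\beta_n$, which does not affect the acceptor. Put

$$P_n(y)=n^2\varepsilon^{2k}\sigma^{2k}\{g_n(\beta_n+y/\sigma)-g_n(\beta_n)\}.$$

Then $P_n(y)\to\frac12y\cdot qy$. The derivatives of $P_n$ of order at least two are bounded by $C(1+|y|/\sigma)^{2k-2}$, so (4.3) holds.

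Moreover, $[P_n](y)$ equals $n^2\varepsilon^{2k}p(b_n+y)$ minus a constant of order $\log n$. After subtracting this constant from the translated $u_n$, (4.4) follows from (1.2). For quadratic $P$ the measure $\mathscr P_P$ factors over the frequencies, and it is the Gaussian law stated. ∎

**Example 1.** Take the window which requires $|Y(x)-Y(x')|\le\varepsilon$ at neighboring sites, with the Euclidean norm on $\mathbb R^m$. By symmetry, $a(\theta)=a_0|\theta|^2I$. Let $\sigma_n^2$ be the variance of one coordinate of $\phi(0)$, so that $\sigma_n^2\sim\log n/(2\pi a_0)$. Fix $t\in\mathbb R$ and take

$$Q_n(y)=\exp\{-|y|^4+\varepsilon^2(2(m+2)\sigma_n^2-t)|y|^2\}.$$

If $n\varepsilon^2\to1$, Corollary 2 shows that $Y/\varepsilon$ converges to the $m$-component $\Phi^4_2$ field with $P(y)=|y|^4+t|y|^2$.

**Example 2.** Keep the window, and let $m=1$ and $Q(y)=\exp(-qy^2/2)$ with $q>0$. If $n\varepsilon\to1$, the limit has spectral density $(q+4\pi^2a_0|l|^2)^{-1}$. The one-site marginal is Gaussian on the scale $\varepsilon\sqrt{\log n}$.

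**Example 3.** With the same acceptor and $m=1$, take the fixed weight $Q(y)=\exp(-y^4)$. The rate is now $n^2\varepsilon^4\log n\to1$. The limit is Gaussian with $q=6/(\pi a_0)$, although $U''(0)=0$.

## 6. Remarks

The acceptor enters the limit $\mathscr P_P$ only through the matrix $a$. It enters the tuning of the weight through the moments of $\phi(0)$, of which Theorem 2 gives only the leading order. We do not obtain a formula for $a$ or a rate of convergence.

The plane is essential in Section 4. In three dimensions the convolution powers in (4.5) do not all remain bounded, and the lower bound (4.7) deteriorates by powers of $K$. Whether the window leads to a $\Phi^4_3$ limit is not decided here.
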